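# The Observation Complexity of Only-Costly-Observable MDPs Is Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Only-Costly-Observable MDP (OCOMDP) the agent is blind, except when it pays for an action which reveals the state and may disturb it. Known learning algorithms use a number of observations which is polynomial in the horizon $T$. We show that with $n$ states and $k$ actions the right number, for long horizons, is $(\log T)^{\Theta(n^3k)}$. The upper bound is attained by GLANCE, an algorithm which needs no resets and, for fixed $n$ and $k$, only nearly linearly many steps. We also show that for every fixed $n$, near-optimal blind plans can be computed in time polynomial in $\log T$.

## Introduction

In an Unobservable Markov Decision Process (UMDP), an agent steers a finite stochastic environment without receiving any signal from it. Its plan is a sequence of $T$ actions, and is judged by its expected average reward. An Only-Costly-Observable MDP (OCOMDP) adds one action, which shows the agent the current state, charges it a cost, and moves the environment in an unknown way.

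Fox & Tennenholtz (2007) introduced OCOMDPs to describe an agent which borrows an expensive sensor in order to learn how to act without it. Their algorithm, UR-MAX, competes with the best blind plan after polynomially many steps. It uses the sensor on the order of $T^5$ times. With resets, an OCOMDP is a two-step revealing POMDP, and later algorithms for such models (Liu *et al.* 2022; Chen, Bai, & Mei 2023) reduce this to about $T^2$.

In this setting the scarce resource is the sensor. We therefore ask how many observations learning requires, and call this number the *observation complexity*.

One would expect it to be polynomial in $T$. A plan exercises each transition up to $T$ times, so errors in the model accumulate, while an observation yields only $\log n$ bits. Fully observable MDPs can be learned from a number of episodes which is polylogarithmic in $T$ (Wang *et al.* 2020), and even independent of it (Li, Wang, & Yang 2021; Zhang, Ji, & Du 2022). These results answered a question of Jiang & Agarwal (2018), but each of their episodes contains $T$ observations.

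We prove three results.

- **Learning.** GLANCE meets the benchmark of UR-MAX, with margin $\epsilon$, using $(nk\log(2T/\epsilon))^{O(n^3k)}/\epsilon^2$ observations. For fixed $n$, $k$ and $\epsilon$ this is an exponential improvement, and the number of steps is nearly linear in $T$. Nothing is assumed about mixing, connectivity or resets.
- **A matching lower bound.** For $n$ and $k$ above an absolute constant and $\log T\ge (n^3k)^4$, every learner needs $(\log T)^{\Omega(n^3k)}$ observations, however many steps it takes. The exponent is thus $n$ times the number of parameters of the model.
- **Planning.** An $\epsilon$-optimal plan for a known UMDP can be computed, in compressed form, in time $k(\log 2nT)^{O(n^3)}\epsilon^{-O(n^2)}$.

Planning in UMDPs is NP-hard (Papadimitriou & Tsitsiklis 1987), and with an unbounded horizon even approximate planning is undecidable (Madani, Hanks, & Condon 2003). For fixed $n$, discretizing beliefs takes time polynomial in the horizon (see, e.g., Even-Dar, Kakade, & Mansour 2005). We know of no earlier method which is polynomial in its logarithm.

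The upper bounds hold because errors accumulate very slowly in a blind process with few states. Complexity theorists know this phenomenon as the *coin problem*. A read-once branching program of constant width and length $T$ can't detect a bias much below $1/\mathrm{polylog}(T)$ (Brody & Verbin 2010; Steinberger 2013). Fourier-analytic forms of this fact are due to Steinke, Vadhan, & Wan (2014) and Chattopadhyay *et al.* (2018). Our lemmas 6, 7 and 10 are counterparts of these results for arbitrary stochastic matrices, and we prove them from scratch. For the stationary distribution of a single matrix, a related bound is classical (O'Cinneide 1993).

We first define the models, then present GLANCE and analyze it. The lower bound follows, and we close with consequences and limitations.

## Models

Logarithms are to base 2, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

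**Definition 1 (OCOMDP)** *An UMDP $M=\langle S,A,r,t\rangle$ has $n=|S|\ge2$ states, $k=|A|$ actions, rewards $r:S\to[0,1]$ and transitions $t:S\times A\to\Delta(S)$. An OCOMDP $M'$ which extends $M$ has one more action, $\alpha$. Taking $\alpha$ in state $s$*

- *reveals $s$ and $r(s)$,*
- *costs $C\ge0$, and*
- *leads to a state drawn from an arbitrary distribution $t'(s,\alpha)$.*

*The actions in $A$ reveal nothing.*

The $N$-step return of a policy $\pi$ from $s_0\sim b$ is

$$U_{M'}(b,\pi,N)=\mathbf E\,\frac1N\sum_{i=1}^N\left(r(s_i)-C\,I_{[a_{i-1}=\alpha]}\right).$$

We write $U_M$ when $\pi$ is restricted to $A$. The benchmark of Fox & Tennenholtz is $U^*(T)=\min_b\max_\pi U_M(b,\pi,T)$.

**Definition 2 (Observation Complexity)** *A learner for $(n,k,C,T,\epsilon)$ is a policy $\pi$ and a lifetime $N$ such that*

$$U_{M'}(b_0,\pi,N)\ge U^*(T)-\epsilon$$

*for every OCOMDP $M'$ with these $n$, $k$ and $C$, and every $b_0$. Its observation complexity is the supremum, over $M'$ and $b_0$, of the expected number of times it takes $\alpha$.*

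Let $P_a$ be the matrix with rows $t(s,a)$. For a nonempty word $u=a_1\cdots a_m$ over $A$, let

$$P_u=P_{a_1}\cdots P_{a_m},\qquad v_u=\frac1m\sum_{i=1}^mP_{a_1}\cdots P_{a_i}\,r .$$

We call $v_u(s)$ the *value* of $u$ from $s$. A *plan* is a word of length $T$, and a blind policy is a distribution over plans. By the minimax theorem,

$$U^*(T)=\max_{p\in\Delta(A^T)}\ \min_{s\in S}\ \sum_wp(w)v_w(s).\tag{1}$$

Concatenating independent draws from an optimal $p$ shows that $U^*(T')\ge U^*(T)$ for every multiple $T'$ of $T$.

Our algorithm discretizes probabilities on a logarithmic scale.

**Definition 3 (Grid)** *For $\eta,\zeta\in(0,1]$, the grid $\mathcal G(\eta,\zeta)$ is the set of transition functions in which each $t(s,a)$ is proportional to a vector of integer powers of $1+\eta$ lying in $[\frac{\zeta}{2n},1]$.*

The grid has at most $(1+\frac1\eta\log\frac{2n}\zeta)^{n^2k}$ elements. Given any $t$, let $\tilde t$ be its mixture with the uniform distribution, which gets weight $\zeta$. This changes the values of plans by at most $\zeta T$. Round each entry of $\tilde t$ down to a power of $1+\eta$, and normalize. The result is some $t^0\in\mathcal G(\eta,\zeta)$ whose entries are within a factor $1+\eta$ of those of $\tilde t$. Hence, entrywise,

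$$|\tilde t-t^0|\le\eta\min(\tilde t,t^0).\tag{2}$$

**Definition 4 (Feature Map)** *A map $\phi:A^T\to\mathbb R^D$ is a $\zeta$-feature map if, for every UMDP on $S$ and $A$ and every $s\in S$, there is $\psi\in\mathbb R^D$ such that $|v_w(s)-\phi(w)^\top\psi|\le\zeta$ for all $w\in A^T$.*

A feature map doesn't depend on the model, so the agent can compute it in advance. Finally, we define

$$\kappa(T)=\left(20\left\lceil\log (8nT^3)\right\rceil\right)^{n-1}+2=(\log 2nT)^{O(n)}.$$

This quantity will replace the factor $T$ of the usual simulation lemma.

## GLANCE

The algorithm never estimates the model. Before it acts, it builds a small portfolio $\Pi$ of plans which is good for every UMDP of the given size, and a feature map of small dimension.

It then works in phases, and executes one random plan from $\Pi$ in each. In a few phases it stops the plan at a random time and observes the reward. The features turn this one number into an estimate of the value of every plan, and the estimates update a set of exponential weights. The update is that of adversarial linear bandits (Bubeck, Cesa-Bianchi, & Kakade 2012), with feedback requested at random as in label-efficient prediction (Cesa-Bianchi, Lugosi, & Stoltz 2005). We treat the initial state of each phase as adversarial, which by (1) costs nothing.

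For $p\in\Delta(\Pi)$, let $\Sigma_p=\sum_wp(w)\phi(w)\phi(w)^\top$. Inverses are taken on the span of $\phi(\Pi)$. A *design* is a distribution $p_0$ for which $\Sigma_{p_0}$ is invertible on this span and $\phi(w)^\top\Sigma_{p_0}^{-1}\phi(w)\le2D$ for all $w\in\Pi$. A design always exists (Kiefer & Wolfowitz 1960), and can be found in $poly(|\Pi|,D)$ arithmetic operations (Khachiyan 1996).

> **GLANCE**$(n,A,C,T,\epsilon,N)$:
>
> 1. Initialize:
>    - Set $\gamma=\epsilon/12$, and let $T_1$ be the least multiple of $T$ which is at least $1/\gamma$.
>    - Set $\Pi=\text{Portfolio}(T_1,\gamma)$.
>    - Let $\phi:A^{T_1}\to\mathbb R^D$ be the $\zeta$-feature map of lemma 10, where $\zeta$ is the largest power of $\frac12$ for which $4D\zeta\le\gamma^2$. Let $p_0$ be a design.
>    - Set $Q=\lceil 2D\ln(2|\Pi|)/\gamma^2\rceil$, the observation budget, and $T_2=\lfloor N/(T_1+1)\rfloor$, the number of phases.
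>    - Set $\rho=Q/T_2$ and $\lambda=\rho\gamma/(2D)$.
> 2. For each phase $j=1,\dots,T_2$:
>    - Set $q_j(w)\propto\exp\big(\lambda\sum_{l<j}\hat g_l(w)\big)$ on $\Pi$, and $p_j=(1-\gamma)q_j+\gamma p_0$. Draw $w_j\sim p_j$.
>    - With probability $1-\rho$, execute $w_j$ and set $\hat g_j=0$.
>    - Otherwise, draw $i$ uniformly from $\{1,\dots,T_1\}$ and execute the first $i$ actions of $w_j$. Take $\alpha$, observe the reward $x$, and set $\hat g_j(w)=\frac x\rho\,\phi(w)^\top\Sigma_{p_j}^{-1}\phi(w_j)$.
>    - Pad the phase to $T_1+1$ steps with actions from $A$.
> 3. Pad the run to $N$ steps with actions from $A$.

> **Portfolio**$(T,\gamma)$:
>
> Output the union of Plan$(M^0,T,\gamma)$ over all UMDPs $M^0$ whose transition function is in $\mathcal G\big(\frac{\gamma}{3\kappa(T)},\frac{\gamma}{3T}\big)$ and whose rewards are multiples of $\gamma/3$.

> **Plan**$(M,T,\gamma)$:
>
> 1. Set $\eta=\gamma/\big((\lceil\log T\rceil+1)(\kappa(T)+1)\big)$. The *signature* of a word $u$ is the list of the integers $\lfloor\log_{1+\eta}(1+nT\,P_u(s,s'))\rfloor$ and $\lfloor v_u(s)/\eta\rfloor$, for $s,s'\in S$.
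> 2. Let $R_1$ contain one action for each signature which occurs in $A$.
> 3. For $m>1$, let $R_m$ contain one word for each signature which occurs among the concatenations $R_{\lfloor m/2\rfloor}R_{\lceil m/2\rceil}$. Store each word as two pointers, together with $P_u$ and $v_u$.
> 4. Compute $R_T$ recursively, building each required $R_m$ once, and output it.

## Analysis

**Theorem 5 (GLANCE Correctness)** *Let $0<\epsilon\le1$ and $\Lambda=nk\log(2T/\epsilon)$. For every lifetime $N\ge 2Q(T_1+1+C)/\gamma$, GLANCE is a learner for $(n,k,C,T,\epsilon)$, and its observation complexity is*

$$Q\le\Lambda^{O(n^3k)}/\epsilon^2 .$$

*In particular, $\Lambda^{O(n^3k)}(T+C+\frac1\epsilon)/\epsilon^3$ steps suffice. The initialization and all the weight updates take $\Lambda^{O(n^3k)}\epsilon^{-O(n^2k)}$ arithmetic operations in expectation.*

The proof rests on one inequality. A bounded martingale may travel an expected distance of order $\sqrt T$ in $T$ steps. We show that if it is a function of a Markov chain with few states, it travels only a polylogarithmic distance.

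A *chain* of width $n$ and length $T$ consists of state sets $S_0,\dots,S_T$ of size at most $n$, an initial distribution, and stochastic matrices $P_i$ from $S_{i-1}$ to $S_i$. A sequence $Z$ of functions $Z_i:S_i\to\mathbb R$ is *superharmonic* if $Z_{i-1}\ge P_iZ_i$ for all $i$. The *variation* of any sequence $Z$ is

$$\Gamma(Z)=\sum_{i=1}^T\mathbf E\,\big|Z_i(s_i)-(P_iZ_i)(s_{i-1})\big| .$$

It is a seminorm, and adding a constant to any $Z_i$ doesn't change it. Each difference has mean zero, so replacing the absolute values by positive parts gives $\Gamma(Z)/2$.

**Lemma 6 (Variation)** *Let $J$ be an integer with $2^J\ge8T^2$. In a chain of width $n\ge1$ and length at most $T$, every superharmonic $Z$ with values in $[0,1]$ satisfies*

$$\Gamma(Z)\le(20J)^{n-1}\,\mathbf E Z_0(s_0)+8T^22^{-J}.$$

**Proof** We use induction on $n$. For $n=1$ the variation is 0. Let $n\ge2$ and $\mu=\mathbf EZ_0(s_0)$. We may assume that the length is exactly $T$. By induction, superharmonic sequences with values in $[0,1]$ have variation at most $c=(20J)^{n-2}+1$ in width $n-1$.

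*Step 1: removing the lowest state.* Let $m_i=\min_sZ_i(s)$, attained at $\beta_i$. Superharmonicity gives $m_{i-1}\ge m_i$. Put $X_i=Z_i-m_i$, so that $\Gamma(X)=\Gamma(Z)$ and $X_i(\beta_i)=0$.

For a time $\tau$ and a function $f:S_\tau\to[0,1]$, define $Y=Y^{\tau,f}$ as follows. For $i>\tau$, $Y_i=0$. For $i\le\tau$, $Y_i(\beta_i)=0$. At the other states, $Y_\tau=f$, and $Y_i=P_{i+1}Y_{i+1}$ for $i<\tau$. Since

$$X_i-P_{i+1}X_{i+1}=(Z_i-P_{i+1}Z_{i+1})-(m_i-m_{i+1}),$$

backward induction on $i$ gives

$$X=Y^{T,X_T}+\sum_{\tau<T}\left(Y^{\tau,\,Z_\tau-P_{\tau+1}Z_{\tau+1}}-Y^{\tau,\,m_\tau-m_{\tau+1}}\right).$$

There are $2T+1$ terms, and their masses $\nu=\mathbf Ef(s_\tau)$ sum to $\mu+m_0-2m_T\le2\mu$. We will show that each term satisfies

$$\tfrac12\Gamma(Y)\le\nu+T2^{-J}+\nu J(2+c).\tag{3}$$

Summing (3) gives $\Gamma(Z)\le4J\big(4+(20J)^{n-2}\big)\mu+6T^22^{-J}$, which implies the lemma.

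*Step 2: a chain of smaller width.* For $i\le\tau$, the set $S_i^+=\{s:Y_i(s)>0\}$ has at most $n-1$ states. Doob's transform

$$\tilde P_i(s,s')=P_i(s,s')\,Y_i(s')/Y_{i-1}(s)$$

is a stochastic matrix from $S_{i-1}^+$ to $S_i^+$. Let $b_i$ be the distribution of $s_i$, and let $u_i(s)=b_i(s)Y_i(s)$. Then

$$u_i=u_{i-1}\tilde P_i+\iota_i,\qquad \iota_i(s')=b_{i-1}(\beta_{i-1})P_i(\beta_{i-1},s')Y_i(s').$$

Put $\iota_0=u_0$. Thus $u$ is a superposition of copies of the transformed chain, started at the times $i$ with initial weights $\iota_i$. The total weight is $\|u_\tau\|_1\le\nu$.

We split $\frac12\Gamma(Y)=\sum_{i=1}^{\tau}\mathbf E\big(Y_i(s_i)-(P_iY_i)(s_{i-1})\big)_+$ according to $s_{i-1}$. Steps from $\beta_{i-1}$ contribute at most $\sum_i\|\iota_i\|_1\le\nu$. Steps from other states with $Y_{i-1}\le2^{-J}$ contribute at most $T2^{-J}$. The rest contribute

$$\sum_{i,s,s'}u_{i-1}(s)\tilde P_i(s,s')\chi_i(s,s'),\qquad \chi_i(s,s')=\Big(1-\frac{Y_{i-1}(s)}{Y_i(s')}\Big)_+I_{[Y_{i-1}(s)>2^{-J}]}.$$

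To get (3), it remains to show that $\mathbf E\sum_i\chi_i(s_{i-1},s_i)\le J(2+c)$ in the transformed chain, from any starting time and state.

*Step 3: one sequence per scale.* For $1\le j\le J$, let $W_i^j=\min(1,2^{-j}/Y_i)$ on $S_i^+$. Since $\tilde P_i(1/Y_i)\le1/Y_{i-1}$, each $W^j$ is superharmonic for $\tilde P$. If $\chi_i(s,s')>0$, choose $j$ with $2^{-j}<Y_{i-1}(s)\le2^{1-j}$. Then

$$W^j_{i-1}(s)-W^j_i(s')=\frac{2^{-j}}{Y_{i-1}(s)}\,\chi_i(s,s')\ge\tfrac12\chi_i(s,s').$$

So $\chi_i\le2\sum_j(W^j_{i-1}-W^j_i)_+$. For each $j$,

$$\mathbf E\sum_i(W^j_{i-1}-W^j_i)_+\le\mathbf E\sum_i(W^j_{i-1}-\tilde P_iW^j_i)+\tfrac12\Gamma(W^j)\le1+\tfrac c2,$$

because the middle sum telescopes and the transformed chain has width $n-1$. Summing over $j$ completes the proof. ■

Write $\kappa=\kappa(T)$. From now on we use lemma 6 with $J=\lceil\log(8nT^3)\rceil$, where it reads

$$\Gamma(Z)\le(\kappa-2)\,\mathbf EZ_0(s_0)+\tfrac1{nT}.\tag{4}$$

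Two stochastic $n\times n$ matrices are *$\eta$-close* if $|P-P'|\le\eta\big(\min(P,P')+\frac1{nT}\big)$ entrywise.

**Lemma 7 (Simulation)** *If $m\le T$, and $P_i$ and $P_i'$ are $\eta$-close for $1\le i\le m$, then for every $f:S\to[0,1]$,*

$$\|P_1\cdots P_mf-P_1'\cdots P_m'f\|_\infty\le\eta\kappa .$$

**Proof** We integrate a first-order bound, as in an argument of Tal for coins (see Agrawal 2020). Let $E_i=P_i'-P_i$ and $P_i^x=P_i+xE_i$, for $x\in[0,1]$. Let $Z_i=P^x_{i+1}\cdots P^x_mf$, and run the chain $P^x$ from a state $s$. The rows of $E_i$ sum to zero, so

$$\frac{d}{dx}Z_0(s)=\sum_i\mathbf E\sum_{s'}E_i(s_{i-1},s')\big(Z_i(s')-Z_{i-1}(s_{i-1})\big).$$

Since $|E_i|\le\eta(P_i^x+\frac1{nT})$, this is at most $\eta(\Gamma(Z)+1)\le\eta\kappa$ in absolute value. ■

**Theorem 8 (Planning)** *Let $0<\gamma\le1$. For every $w\in A^T$, the output of* Plan$(M,T,\gamma)$ *contains a plan $w'$ with $\|v_w-v_{w'}\|_\infty\le\gamma$. The size of the output and the running time are at most $k(\log 2nT)^{O(n^3)}\gamma^{-O(n^2)}$.*

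**Proof** There are $O(\frac1\eta\log 2nT)^{n^2+n}$ signatures, and each level of the recursion involves at most two lengths. The pair $(P_u,v_u)$ of a concatenation is computed directly from the pairs of its parts. This gives the bounds on size and time.

Halve the positions of $w$ recursively, as Plan halves lengths. This gives a tree of height $h=\lceil\log T\rceil$ whose leaves are single positions. In round $j=0,\dots,h$, replace the current subword at every node of height $j$ by the word of $R_m$ with the same signature, where $m$ is the node's length. This word exists because the node is a leaf or its children have already been replaced. After round $h$ the whole word is in $R_T$.

Nodes of equal height are disjoint. The words before and after a round can therefore be cut into at most $T$ corresponding pieces $u_l$ and $u_l'$, with equal lengths and signatures. Then $P_{u_l}$ and $P_{u'_l}$ are $\eta$-close, and $\|v_{u_l}-v_{u_l'}\|_\infty\le\eta$. The value of the whole word is

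$$\sum_l\frac{|u_l|}T\,P_{u_1}\cdots P_{u_{l-1}}v_{u_l}.$$

By lemma 7, a round changes it by at most $\eta(\kappa+1)=\gamma/(h+1)$. ■

For any initial distribution, the best plan in $R_T$ is thus $\gamma$-optimal. Exact arithmetic isn't needed here. If entries are computed to within $\frac\eta{nT}$, equal signatures still imply both closeness conditions with $4\eta$ in place of $\eta$. Rounding errors grow by a constant factor per level in the row-sum norm, so $O(\log(nT/\eta))$ bits suffice.

**Corollary 9 (Portfolio)** *Let $\Pi=$* Portfolio$(T,\gamma)$*. Then $|\Pi|\le(\log\frac{2nT}\gamma)^{O(n^3k)}\gamma^{-O(n^2k)}$. For every UMDP there is $p^*\in\Delta(\Pi)$ such that $\sum_wp^*(w)v_w(s)\ge U^*(T)-3\gamma$ for all $s$.*

**Proof** The size bound follows from theorem 8 and the size of the grid. Given $M$, we mix its transitions with the uniform distribution, round them as in (2), and round its rewards down. Each operation changes values by at most $\gamma/3$, the second by lemma 7. We arrive at one of the models $M^0$. By theorem 8, every plan has a substitute in $\Pi$ whose values in $M$ are within $3\gamma$ of its own. Apply this substitution to the optimal $p$ in (1). ■

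The portfolio alone would give polylogarithmic observation complexity, but with a large power of $1/\epsilon$. The next lemma reduces that power to 2.

**Lemma 10 (Feature Maps)** *For every $\zeta\in(0,1]$ there is a $\zeta$-feature map on $A^T$ of dimension $D\le(\log\frac{2nT}\zeta)^{O(n^3k)}$. On the output of* Plan*, it can be evaluated in $poly(D)$ operations per stored word.*

**Proof** Let $P_1,\dots,P_T$ be stochastic, and let each $E_i$ have zero row sums and satisfy $|E_i|\le P_i/(2\kappa)$. Fix a state $s$. Expand row $s$ of $(P_1+E_1)\cdots(P_m+E_m)$, and let $d_m^j$ be the sum of the terms with exactly $j$ factors $E$. Define the row vector

$$y_m=\sum_{l=0}^m\mathbf 1^\top P_{l+1}\cdots P_m .$$

Its entries are at least 1, and they sum to $n(m+1)$. We claim that $|d_m^j|\le2^{-j}y_m$ entrywise, for all $j$ and $m$.

This is clear for $j=0$. Suppose that it holds for $j$. Fix a state $g$, and let $Z_i$ be column $g$ of $P_{i+1}\cdots P_m$. Splitting at the last factor $E$ gives $d_m^{j+1}(g)=\sum_{i=1}^md_{i-1}^jE_iZ_i$. The rows of $E_i$ sum to zero, so

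$$|d_m^{j+1}(g)|\le\frac{2^{-j}}{2\kappa}\sum_{i=1}^m\sum_{x,x'}y_{i-1}(x)P_i(x,x')\,|Z_i(x')-Z_{i-1}(x)| .$$

By the definition of $y$, the sum on the right is the total variation of $Z$ over $nm$ chains, one started from each state at each time $l<m$. By (4), it is at most

$$(\kappa-2)\sum_{l<m}\sum_xZ_l(x)+1\le\kappa\,y_m(g).$$

This proves the claim. Hence dropping the terms with more than $R=\lceil\log(4nT/\zeta)\rceil$ factors $E$ changes the row by at most $2^{-R}n(T+1)\le\zeta/2$ in the $L_1$ norm.

Now take $t^0\in\mathcal G=\mathcal G(\frac1{2\kappa},\frac\zeta{2T})$, with matrices $P^0_a$, and regard the entries of matrices $E_a$, $a\in A$, as $n^2k$ variables. For a plan $w=a_1\cdots a_T$, truncate each entry of

$$\frac1T\sum_{m=1}^T(P^0_{a_1}+E_{a_1})\cdots(P^0_{a_m}+E_{a_m})$$

to total degree $R$. Let $\phi(w)$ list the coefficients of these polynomials, for all entries and all $t^0$. Then $D\le n^2|\mathcal G|(R+1)^{n^2k}$, as required. The truncated products and sums for a concatenation are computed from those of its parts.

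Given $M$ and $s$, choose $\tilde t$ and $t^0$ as in (2), and substitute $E=\tilde t-t^0$. Row $s$ of the truncated matrix, multiplied by $r$, is a linear function of $\phi(w)$ whose coefficients don't depend on $w$. It differs from $v_w(s)$ by at most $\zeta/2$ for the truncation and $\zeta/2$ for passing to $\tilde t$. ■

We can now prove the main theorem.

**Proof (Theorem 5: GLANCE Correctness)** Let $L=\log(2nT_1/\gamma)$. By lemma 10, the condition $4D\zeta\le\gamma^2$ holds when $\log\frac1\zeta=\lceil c(n^3k)^2L\rceil$, for a large enough constant $c$. Thus $D\le\Lambda^{O(n^3k)}$. With corollary 9, this gives the bounds on $Q$ and on the computation. The assumption on $N$ gives $T_2\ge Q/\gamma$, so $\rho\le\gamma$. The expected number of observations is $\rho T_2=Q$.

Let $\sigma_j$ be the unobserved state in which phase $j$ begins, and let $g_j(w)=v_w(\sigma_j)$. Let $\mathbf E_j$ denote expectation given everything before the phase, including $\sigma_j$. Put $K_j(w,w')=\phi(w)^\top\Sigma_{p_j}^{-1}\phi(w')$. Since $\Sigma_{p_j}\succeq\gamma\Sigma_{p_0}$, we have $|K_j|\le2D/\gamma$, and so $|\lambda\hat g_j|\le1$.

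Given $w_j$, an observed reward has mean $g_j(w_j)$. Therefore

$$\mathbf E_j\hat g_j(w)=\sum_{w'}p_j(w')K_j(w,w')g_j(w').$$

If $g_j$ were linear in $\phi$, this would equal $g_j(w)$. It is within $\zeta$ of a linear function, so

$$|\mathbf E_j\hat g_j(w)-g_j(w)|\le2D\zeta/\gamma+\zeta\le\gamma .$$

Also $q_j\le2p_j$, and $\sum_{w,w'}p_j(w)p_j(w')K_j(w,w')^2$ is the rank of $\Sigma_{p_j}$. Hence $\mathbf E_j\langle q_j,\hat g_j^2\rangle\le2D/\rho$.

Apply $e^x\le1+x+x^2$, which holds for $|x|\le1$, to the sum of the weights in each phase. For every $w\in\Pi$ this gives

$$\sum_j\hat g_j(w)-\sum_j\langle q_j,\hat g_j\rangle\le\frac{\ln|\Pi|}\lambda+\lambda\sum_j\langle q_j,\hat g_j^2\rangle .$$

Each term on the right has expectation at most $\gamma T_2$. We average over $w\sim p^*$, from corollary 9 with horizon $T_1$. Whatever $\sigma_j$ is, $\langle p^*,g_j\rangle\ge U^*(T)-3\gamma$. The bias of the estimates costs $2\gamma$ per phase, and replacing $q_j$ by $p_j$ costs $\gamma$. Altogether,

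$$\mathbf E\,\frac1{T_2}\sum_j\langle p_j,g_j\rangle\ge U^*(T)-8\gamma .\tag{5}$$

With probability $1-\rho\ge1-\gamma$, independently of $\sigma_j$ and $w_j$, phase $j$ executes all of $w_j$ and collects expected reward at least $T_1g_j(w_j)$. Moreover, $T_1T_2/N\ge\frac{T_1}{T_1+1}\cdot\frac{T_2}{T_2+1}\ge1-2\gamma$. The expected cost per step is $CQ/N\le\gamma$. The return is therefore at least $U^*(T)-12\gamma=U^*(T)-\epsilon$. ■

## Lower Bound

**Theorem 11 (Observation Lower Bound)** *There is a constant $c_0$ such that the following holds. If $n,k\ge c_0$, $\log T\ge(n^3k)^4$, $\epsilon\le\frac12$ and $C\ge0$, then every learner has observation complexity at least $(\log T)^{\Omega(n^3k)}$.*

For $1/\log T\le\epsilon\le\frac12$, this matches theorem 5 up to the constant in the exponent.

We build a lock whose key consists of $\Theta(n^2k)$ transition probabilities. To open it, the agent must know all of them at once, each to precision $(\log T)^{-\Theta(n)}$. We then place the lock where the sensor almost never finds it. The precision comes from amplification by read-once formulas, as in Amano (2009) and Brody & Verbin (2010). Checking the agent by a race between rare events goes back to Freivalds (1981) and Condon & Lipton (1989).

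Notation in this section is local. Let $q\ge2$ be even, let $k'\ge1$, and put $m=q^2k'$ and $d=q+2$. Let $\ell\ge(qm)^2$ be an integer which exceeds a large constant. Define

$$z_i=\frac{\exp(i\ell^{-q})}{3q}\quad(0\le i\le\ell^q),\qquad H=\ell^{qm},\qquad\xi=2e^{-\ell/2}.$$

Then $z_i<1/q$. Since $\ln H\le\sqrt\ell\ln\ell$, we also have $10^4H^2m\xi\le1$. A *key* is one of the $H$ vectors $\theta=(\theta_0,\dots,\theta_{m-1})\in\{1,\dots,\ell^q\}^m$.

A *formula* is a tree of NOR gates with all its leaves at the same depth. Let $F(z)$ be the probability that it has value 1 when its leaves are independently 1 with probability $z$. If the depth is even, $F$ is nondecreasing.

**Lemma 12 (Amplifier)** *For every $1\le i\le\ell^q$ there is a formula of depth $d$, with at most $e^{2\ell d}$ leaves, such that $F(z_{i-1})\le\xi$ and $F(z_i)\ge1-\xi$.*

**Proof** Say that a formula separates at $(a,b)$, where $a<b$, if one of $F(z_{i-1})$ and $F(z_i)$ is at most $a$ and the other is at least $b$. Call $\delta=\ln(b/a)$ the gap. A single leaf separates at $(z_{i-1},z_i)$, with gap $\ell^{-q}$.

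Suppose that $e^{-\ell-2}\le a<b\le\frac12$, as is true for the leaf. The function $h(z)=-\ln(1-z)$ is convex, so $h(b)\ge(1+\delta)h(a)$. The NOR of $\lceil\ell/h(a)\rceil$ copies of the formula therefore separates at $(b'e^{-\ell\delta},b')$, for some $b'\in[e^{-\ell-1},e^{-\ell}]$. The gap is multiplied by $\ell$, and the supposition persists as long as the new gap is at most 1.

After $q+1$ such levels the formula separates at $(be^{-\ell},b)$, with $b\ge e^{-\ell-1}$. The NOR of $\lceil e^{\ell/2}/b\rceil$ copies then separates at $(\xi,1-\xi)$. All fan-ins are at most $e^{2\ell}$. The depth is even, so the larger value is $F(z_i)$. ■

**Lemma 13 (Lock)** *There are probabilistic automata, one for each key, with $k'+8$ letters and a common set of $O(q)$ states, including a start state and a state WIN, such that the following holds. Let $acc_\theta(w)$ be the probability of being in WIN after reading $w$. Then*

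- *for every word $w$, $\sum_\theta acc_\theta(w)\le101$, and*
- *for every key $\theta$, some word $w_\theta$ of length $e^{O(\ell qm)}$ has $acc_\theta(w_\theta)\ge0.9$.*

**Proof** The letters are $\mathsf a_0,\dots,\mathsf a_{k'-1}$, $\mathsf x$, $\mathsf y$, $\mathsf u$, $\mathsf v$, $\#$, $\diamond$ and two brackets.

*Flips.* A *flip* is a word $[\,\mathsf x^i\mathsf a_c\mathsf y^j\,]$ with $0\le i,j<q$. Its *label* is $\lambda=i+qj+q^2c\in\{0,\dots,m-1\}$.

For any table $G:\{0,\dots,m-1\}\to[0,1/q]$, an automaton with $O(q)$ states can read a flip and get heads with probability $G(\lambda)$. It counts the letters $\mathsf x$. On $\mathsf a_c$ it guesses each $j'\in\{0,\dots,q-1\}$ with probability $G(i+qj'+q^2c)$, and otherwise settles on tails. It then forgets $i$, counts down from $j'$ on the letters $\mathsf y$, and gets heads if the guess was exact.

*Tests.* A *test* encodes a formula of depth $d$ by listing its leaves from left to right. Each leaf is written as a flip followed by a *sweep* of $d+1$ letters. If exactly the $i<d$ lowest gates above the leaf end at that leaf, the sweep is $\mathsf u^i\mathsf v^{d+1-i}$. After the last leaf it is $\mathsf u^d\#$.

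An *evaluator* with $O(q)$ states can compute the value of a test, with heads read as 1. It is either awake, or asleep with a counter modulo $d+1$. It begins each test awake, and follows these rules:

- When awake it reads flips, and on heads it falls asleep with counter 0. When asleep it ignores flips.
- On $\mathsf u$, an awake evaluator falls asleep with counter 0. A sleeping evaluator wakes if its counter is 0, and otherwise decrements it.
- On $\mathsf v$, a sleeping evaluator decrements its counter, and an awake one stays awake.

To verify this, number the levels of gates $1,\dots,d$ from the leaves, and give the root a parent at level $d+1$. The rules maintain the following invariant. The evaluator is asleep exactly when some unfinished gate has a finished child of value 1. If the highest such gate is at level $j$, then before the $i$th letter of a sweep the counter is $j-i$ modulo $d+1$. So the test has value 1 exactly when the evaluator is asleep at $\#$.

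*Attempts.* An *attempt* is the word between two consecutive letters $\diamond$. It is *well formed* if it is a nonempty sequence of tests whose first label is 0 and whose last label is $m-1$. A deterministic automaton with $O(q)$ states can check this.

For consecutive flips with labels $\lambda$ and $\lambda'$, let $b=1$ if a $\#$ lies between them, and $b=0$ otherwise. A well-formed attempt is *orderly* if $\lambda'\le\lambda+b$ for all consecutive flips. Set

$$L=\lceil me^{2\ell d}\rceil,\qquad B=800HL,\qquad\mu=B^{-m}/q^2,\qquad p=100L\mu .$$

The lock waits in its start state for the first $\diamond$. At the start of each attempt it picks one of five inspectors:

1. With probability $p$, an evaluator with table $\lambda\mapsto z_{\theta_\lambda}$. It *approves* if all the tests have value 1.
2. With probability $100H^2p$, an evaluator with table $\lambda\mapsto z_{\theta_\lambda-1}$. It *objects* if some test has value 1.
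3. With probability $p/100$, an inspector which always objects.
4. With probability $\frac14$, the order inspector described below.
5. Otherwise, an inspector which objects if the attempt isn't well formed.

Since $m\ge4$, we have $100H^2p\le\frac1{64}$, so the last inspector has probability at least $\frac12$. On malformed attempts, inspectors 1, 2 and 4 may move arbitrarily, but only inspector 1 ever approves.

The order inspector picks at random one of the two ways to group consecutive flips into disjoint pairs. In each pair it reads the first flip with table $B^{-\lambda}/q$ and the second with table $B^{\lambda'-m}/q$. If it meets a $\#$ between them, it also tosses a coin with heads probability $1/B$. It objects if all the tosses of some pair are heads. For a given pair this has probability $\mu B^{\lambda'-\lambda-b}$.

At the closing $\diamond$, approval leads to WIN and objection leads to LOSE. Both states are absorbing. Otherwise the next attempt begins. Only one inspector runs at a time, so the lock has $O(q)$ states.

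*Soundness.* Fix an attempt, and let $f_\theta$ and $g_\theta$ be its probabilities of approval and objection. Always $f_\theta\le p$ and $g_\theta\ge p/100$. Call $\theta$ *exceptional* for the attempt if $f_\theta>g_\theta/H$. We claim that at most one key is exceptional.

If the attempt is malformed, then $g_\theta\ge\frac12\ge Hp$. If it is well formed but not orderly, then $g_\theta\ge B\mu/8=Hp$. In both cases no key is exceptional.

Suppose that it is orderly. For each $\lambda$, consider the first test whose last label is at least $\lambda$. Its first label is at most $\lambda$, and labels don't increase within a test, so all its labels equal $\lambda$. Let $F_\lambda$ be the function of its formula, and let $\tau=\frac1{100H}$.

If $F_\lambda(z_{\theta_\lambda})\le\tau$, then $f_\theta\le p\tau\le g_\theta/H$. If $F_\lambda(z_{\theta_\lambda-1})>\tau$, then $g_\theta\ge100H^2p\tau=Hp$. An exceptional key must therefore satisfy

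$$F_\lambda(z_{\theta_\lambda-1})\le\tau<F_\lambda(z_{\theta_\lambda})\quad\text{for every }\lambda .$$

Each $F_\lambda$ is nondecreasing, so this determines $\theta$ and proves the claim.

Now fix a word $w$. Under key $\theta$, the attempts for which $\theta$ isn't exceptional contribute to $acc_\theta(w)$ at most $1/H$ times the probability of LOSE. Over all keys this totals at most 1. The $j$th attempt contributes at most $p(1-p/100)^{j-1}$ for its exceptional key. Over all attempts this totals at most 100.

*Completeness.* Given $\theta$, form an attempt from $m$ tests. For $\lambda=0,\dots,m-1$, test $\lambda$ is the formula of lemma 12 for $i=\theta_\lambda$, with all labels equal to $\lambda$. The attempt has at most $L$ flips, and $\lambda'=\lambda+b$ throughout. Hence

$$f_\theta\ge p(1-m\xi)\ge\frac p2,\qquad g_\theta\le100H^2p\,m\xi+\frac p{100}+L\mu\le\frac{3p}{100}.$$

Repeating the attempt $\lceil10/p\rceil$ times reaches WIN with probability at least $\frac{50}{53}(1-e^{-5})>0.9$. Since $B=e^{O(\ell q)}$, the resulting word has length $e^{O(\ell qm)}$. ■

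**Proof (Theorem 11: Observation Lower Bound)** Choose an even $q=\Theta(n)$, with $q\le n$, for which the lock has at most $n-3$ states. Let $k'=k-10$ and $\ell=\lceil\sqrt{\log T}\rceil$. Then $qm=\Theta(n^3k)$ and $qm\le(\log T)^{1/4}$. So $\ell\ge(qm)^2$, and $H=(\log T)^{\Omega(n^3k)}$.

The OCOMDP $M_\theta$ has the states of the lock and three more: IDLE, GOOD and BAD. Unreachable copies of BAD bring the total to $n$. The initial state is IDLE. The reward is 1 in GOOD and 0 elsewhere. The actions are as follows:

- The letters of the lock act on its states according to $\theta$, and fix all other states.
- *go* moves IDLE to the lock's start state with probability $1/H$, and otherwise leaves it in place. It moves WIN to GOOD and every other lock state to BAD. It fixes GOOD and BAD.
- *reset* moves every state to IDLE.
- $\alpha$ leaves the state unchanged.

From any state, the word $\textit{reset}\,(\textit{go}\;w_\theta)^{5H}\textit{go}$ reaches GOOD with probability at least $0.9(1-e^{-5})$. Its length is $\exp(O((\log T)^{3/4}))$, which is at most $T/10$ if $c_0$ is large. Padding it with lock letters shows that $U^*(T)\ge0.8$ in every $M_\theta$.

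Let $M_0$ be one of these models, modified so that *go* moves WIN to BAD. Consider the *coarse state*, which merges all the lock states, and also merges GOOD with BAD. It is a controlled Markov chain with the same transitions in all our models.

Run a learner with observation complexity $Q$ in $M_0$. Alongside it, run a shadow copy of each $M_\theta$. The shadow receives the same actions and follows the same coarse trajectory, but makes its own independent random moves inside the lock.

Condition on the run in $M_0$, and fix a time. Either no shadow can be in GOOD at that time, or shadow $\theta$ is there with probability $acc_\theta(w)$, where $w$ is the word read during the latest visit to the lock. By lemma 13, for a uniformly random $\theta$ this probability is at most $101/H$.

Until the first observation at which its state differs from that of $M_0$, shadow $\theta$ is a faithful run of the learner in $M_\theta$. Such a difference requires one of two events.

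- The shadow is in GOOD at some observation. For a random $\theta$, this has probability at most $101Q/H$.
- Some observation finds $M_0$ inside the lock. At the start, or after observing IDLE or BAD, the learner chooses its actions up to the next observation blindly. That observation finds the lock only if the last *go* among these actions entered it, which has probability at most $1/H$. So this event has probability at most $Q/H$.

Thus, for a random $\theta$, the learner in $M_\theta$ is in GOOD at any given step with probability at most $(102Q+101)/H$. Its return in every $M_\theta$ is at least $0.8-\epsilon\ge0.3$. It follows that $Q=\Omega(H)$. ■

## Discussion

### Removing the Sensor

UR-MAX keeps taking $\alpha$ while it exploits. Fox & Tennenholtz extract a blind plan from it when the UMDP has a reset action or is connected.

For a deployment of known length, neither condition is needed. Stop GLANCE at the start of a uniformly random phase $j$, remove the sensor, and execute $w_j$. By (5), the expected return over these $T_1$ steps is at least $U^*(T)-\epsilon$, where the expectation includes the learning period. For a longer deployment, whose length $T'$ is a multiple of $T$, run GLANCE with horizon $T'$. The number of observations grows only polylogarithmically with $T'$.

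### What the Sensor Must Report

GLANCE ignores the observed state and uses only its reward. The proof is unchanged if $\alpha$ returns a single random bit with mean $r(s)$. In the lower bound, by contrast, $\alpha$ reveals the whole state and doesn't disturb it, and a reset is available. For long horizons, all these advantages together affect only the constant in the exponent.

### Limitations

The exponent $n^3k$ is large, so for moderate horizons the bounds which are polynomial in $T$ remain better. The two kinds of bound can't be combined. Taking $n=c_0$ and $k=\Theta((\log T)^{1/4})$ in theorem 11 rules out an observation complexity of $f(n)\cdot poly(k,\log T)$, for any function $f$. We haven't determined the complexity when $\log T$ is below $(n^3k)^4$, or when $n$ or $k$ is below $c_0$.

Our benchmark is the best blind policy, as in the main theorem of Fox & Tennenholtz. They also discuss competing with policies which use $\alpha$. The two benchmarks agree when $C\ge T$. When $C$ is small, even an agent which knows the model may need to observe at a constant rate, so no polylogarithmic bound on observations is possible for the stronger benchmark.

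## References

Agrawal, R. 2020. Coin theorems and the Fourier expansion. arXiv:1906.03743.

Amano, K. 2009. Bounds on the size of small depth circuits for approximating majority. In *Proc. ICALP*.

Brody, J., and Verbin, E. 2010. The coin problem and pseudorandomness for branching programs. In *Proc. FOCS*, 30–39.

Bubeck, S.; Cesa-Bianchi, N.; and Kakade, S. 2012. Towards minimax policies for online linear optimization with bandit feedback. In *Proc. COLT*.

Cesa-Bianchi, N.; Lugosi, G.; and Stoltz, G. 2005. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory* 51.

Chattopadhyay, E.; Hatami, P.; Reingold, O.; and Tal, A. 2018. Improved pseudorandomness for unordered branching programs through local monotonicity. In *Proc. STOC*, 363–375.

Chen, F.; Bai, Y.; and Mei, S. 2023. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. In *Proc. ICLR*.

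Condon, A., and Lipton, R. 1989. On the complexity of space bounded interactive proofs. In *Proc. FOCS*.

Even-Dar, E.; Kakade, S.; and Mansour, Y. 2005. Planning in POMDPs using multiplicity automata. In *Proc. UAI*.

Fox, R., and Tennenholtz, M. 2007. A reinforcement learning algorithm with polynomial interaction complexity for only-costly-observable MDPs. In *Proc. AAAI*.

Freivalds, R. 1981. Probabilistic two-way machines. In *Proc. MFCS*.

Jiang, N., and Agarwal, A. 2018. Open problem: The dependence of sample complexity lower bounds on planning horizon. In *Proc. COLT*.

Khachiyan, L. 1996. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research* 21.

Kiefer, J., and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Li, Y.; Wang, R.; and Yang, L. 2021. Settling the horizon-dependence of sample complexity in reinforcement learning. In *Proc. FOCS*.

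Liu, Q.; Chung, A.; Szepesvári, C.; and Jin, C. 2022. When is partially observable reinforcement learning not scary? In *Proc. COLT*.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.

O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Papadimitriou, C., and Tsitsiklis, J. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12.

Steinberger, J. 2013. The distinguishability of product distributions by read-once branching programs. In *Proc. CCC*.

Steinke, T.; Vadhan, S.; and Wan, A. 2014. Pseudorandomness and Fourier growth bounds for width-3 branching programs. In *Proc. RANDOM*.

Wang, R.; Du, S.; Yang, L.; and Kakade, S. 2020. Is long horizon RL more difficult than short horizon RL? In *Advances in Neural Information Processing Systems*.

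Zhang, Z.; Ji, X.; and Du, S. 2022. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *Proc. COLT*.
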